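\documentclass[letterpaper]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage,parskip,times}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Lt}{\mathcal{L}_{\theta}}
\newcommand{\Ll}{\mathcal{L}_{\lambda}}
\newcommand{\et}{\epsilon_{\theta}}
\newcommand{\el}{\epsilon_{\lambda}}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator*{\argmax}{argmax}

\title{Skew-Symmetry for Simple Proxy-Lagrangian Constrained Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Constraints on rates and proportions are common in machine learning, and they
have no useful gradients. Cotter, Jiang and Sridharan handle them with the
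proxy-Lagrangian game, in which the model is trained against surrogates while
the multipliers respond to the true constraints. They prove that approximate
equilibria of this game yield nearly-optimal and nearly-feasible stochastic
models. The argument relies on swap regret, which they control with mirror
descent over stochastic matrices and a stationary distribution at every step.

We give a shorter proof, built on one vector with $m+1$ entries, where $m$ is
the number of constraints. Its last $m$ entries are the weighted constraint
violations, and its first entry controls the suboptimality. This vector is a
skew-symmetric matrix applied to the multipliers, and is therefore orthogonal
to them. Ordinary exponential weights then bounds all of its entries at once.

The original theorem follows with the same constants, from a weaker hypothesis.
The resulting algorithm needs no matrices or fixed points, and the dependence
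of its convergence rate on $m$ is $\sqrt{\log m}$ in place of $\sqrt{m \log
m}$. The output is still a mixture of at most $m+1$ models.
\end{abstract}

\section{Introduction}\label{sec:introduction}

The subject of this paper is the minimization of an objective $g_0$ over a set
$\Theta$, under $m \ge 1$ inequality constraints:
\begin{equation}\label{eq:problem}
  \min_{\theta \in \Theta} \; g_0(\theta) \qquad \mathrm{s.t.} \quad
  g_i(\theta) \le 0 \;\text{ for all } i \in [m].
\end{equation}
We write $g := (g_1,\dots,g_m)$ for the vector of constraints. For example,
$g_1$ might be a classifier's false positive rate, minus the largest rate that
one is willing to tolerate. Such a function is easy to estimate from a
minibatch, but it is piecewise constant. Replacing its indicators with hinges
gives an upper bound $\tilde{g}_1$ that can be optimized, but that may be far
too conservative as a constraint.

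\citet{CJS}, henceforth CJS, proposed a game that makes use of both functions:
\begin{definition}\label{def:proxy}
  Let $\tilde{g}_i \ge g_i$ for $i \in [m]$, and let $\Lambda := \Delta^{m+1}$
  be the set of probability vectors $\lambda = (\lambda_0,\dots,\lambda_m)$. In
  the proxy-Lagrangian game, one player picks $\theta \in \Theta$ to minimize
  $\Lt$, and the other picks $\lambda \in \Lambda$ to maximize $\Ll$, where:
  \begin{equation*}
    \Lt(\theta,\lambda) := \lambda_0 g_0(\theta) + \sum_{i=1}^m \lambda_i
    \tilde{g}_i(\theta), \qquad
    \Ll(\theta,\lambda) := \sum_{i=1}^m \lambda_i g_i(\theta).
  \end{equation*}
\end{definition}
Their main theorem\footnote{Theorem 2 of CJS. We follow the numbering of their
arXiv version. They index $\lambda$ from one, so their $\lambda_1$ is our
$\lambda_0$.} concerns repeated play in which the $\theta$-player has small
external regret and the $\lambda$-player has small \emph{swap} regret. It says
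that an iterate drawn with probability proportional to $\lambda_0$ nearly
satisfies the true constraints in expectation, and competes with every $\theta$
that satisfies the proxy constraints.

\subsection{Dealing with Swap Regret}

Swap regret compares the sequence $\lambda^{(t)}$ with $M \lambda^{(t)}$ for
every left-stochastic matrix $M$, and these matrices appear in both halves of
the original argument. To deduce feasibility, CJS maximize over $M$ one column
at a time, bound the realized payoff by a second sum of maxima, and cancel the
two sums. To show that the hypothesis can be met, they run mirror descent on
$M$, prove strong convexity in a mixed matrix norm via Pinsker's inequality,
and recover $\lambda$ as a stationary distribution of $M$.

\subsection{Introducing the Residual}

We replace all of these steps with the following object:
\begin{definition}\label{def:residual}
  The residual of constraint values $v \in \R^m$ at $\lambda \in \Lambda$ is
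  the vector, indexed by $0,\dots,m$:
  \begin{equation*}
    r(v,\lambda) := \Big( -\sum_{i=1}^m \lambda_i v_i, \;\; \lambda_0 v_1, \;
    \dots, \; \lambda_0 v_m \Big) =
    \begin{pmatrix} 0 & -v^{\top} \\ v & 0 \end{pmatrix} \lambda.
  \end{equation*}
\end{definition}
Take $v = g(\theta)$. For $i \ge 1$, the entry $r_i$ is the $i$th constraint
weighted by $\lambda_0$, which is the quantity that the feasibility guarantee
bounds. Adding $r_0$ to the $\theta$-player's loss gives an upper bound on the
weighted objective, because $\tilde{g}_i \ge g_i$:
\begin{equation}\label{eq:objective}
  \lambda_0 g_0(\theta) \le \Lt(\theta,\lambda) + r_0(g(\theta),\lambda).
\end{equation}
The $\lambda$-player therefore only has to keep the average of each entry of
$r$ from being too positive. This is easy, because the matrix in
Definition~\ref{def:residual} is skew-symmetric:
\begin{equation}\label{eq:orthogonal}
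  \inner{\lambda}{r(v,\lambda)} = 0 \qquad \text{for every } v.
\end{equation}
If $\lambda$ is updated by exponential weights with reward vector $r$, then it
earns exactly zero in every round, so no coordinate of $r$ can earn much more.

\subsection{Contributions}

Section~\ref{sec:proxy} contains the theorem of CJS, with all three of its
conclusions and its original constants (Theorem~\ref{thm:main}). We show that a
bound on the residual is enough to obtain them. Feasibility is then the
hypothesis itself, and the other two conclusions are the cases $\gamma = 0$ and
$\gamma > 0$ of a single inequality. The complete proof is
Appendix~\ref{app:main}.

The larger saving comes in showing that the hypothesis can be met. CJS derive
their proxy-Lagrangian convergence rates from seven auxiliary results (their
Theorems 6 and 7, Corollaries 2--4, and Lemmas 8 and 9). We use
Equation~\ref{eq:orthogonal}, a three-line potential bound
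(Section~\ref{sec:weights}), and the usual telescoping sum for gradient
descent. The only results quoted along the way are Hoeffding's lemma and the
Hoeffding--Azuma inequality. The multiplier update takes $O(m)$ time, and the
bound on its error is smaller by a factor of order $\sqrt{m}$.

Section~\ref{sec:overall} combines these facts into an end-to-end guarantee for
a mixture of $m+1$ models. We also include short proofs of two further results
of CJS on which that guarantee does not depend: the existence of sparse Nash
equilibria (Lemma~\ref{lem:nash}), and the rates for their own matrix update
(Appendix~\ref{app:original}).

\section{Related Work}\label{sec:related}

The closest work is that of CJS. The game, the weighting by $\lambda_0$, the
statement of the guarantee and the idea of shrinking are all theirs. So is the
use, in the optimality bound, of the deviation that moves all mass onto
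$\lambda_0$. Their swap regret approach is retained in the journal paper of
\citet{JMLR}, which asks experimentally whether it is needed, and in the
generalization analysis of \citet{TwoDataset}. We are not aware of an earlier
analysis of this game that uses Equation~\ref{eq:orthogonal}.

The mechanism behind that equation is classical. \citet{Dantzig} encoded a
linear program as a skew-symmetric game with one extra coordinate, by which one
divides at the end, much as we divide by $\bar{\lambda}_0$. \citet{Brown}
solved such games using the identity $x^{\top} A x = 0$ and a quadratic
potential, and \citet{GK} did so with an exponential one. In online learning,
the corresponding orthogonality is the condition of \citet{Blackwell}, in the
form given by \citet{CBL}.

Our update can also be viewed as an instance of $\Phi$-regret
minimization~\citep{SL,Gordon}, in which one runs exponential weights over a
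set of deviations and plays a fixed point of their weighted average. For the
$m+1$ deviations of Appendix~\ref{app:main}, the weight vector is itself such a
fixed point. \citet{Farina} likewise avoid stationary distributions for a
restricted class of deviations, in extensive-form games. Our proofs do not use
this theory.

\subsection{Alternative Approaches}

\citet{NCG} dispense with swap regret by having both players take projected
gradient steps on ordinary Lagrangians, one surrogate and one true. They treat
more general functions of rates, but their bound for constrained problems is
$\tilde{O}(T^{-1/4})$, so it does not recover the $O(T^{-1/2})$ rate of CJS.
The virtual queue method of \citet{Yu} achieves $O(T^{-1/2})$ in expectation.
It assumes convex constraints, uses their subgradients in the multiplier
update, and requires a drift analysis to keep the multipliers bounded.

One could also give the proxy constraints to both players. As CJS observe, this
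has a comparable worst-case guarantee. However, it enforces the conservative
constraints $\tilde{g}_i \le 0$, and it says nothing about the game of
Definition~\ref{def:proxy}.

\section{Starting Point: Exponential Weights}\label{sec:weights}

We need one fact about exponential weights. It is the bound of \citet{FS}, in
the special case where the learner's reward is always zero:
\begin{lemma}\label{lem:weights}
  Let $\eta > 0$ and $a^{(1)},\dots,a^{(T)} \in \R^N$, where the entries of
  each $a^{(t)}$ lie in an interval of length $2B$. Let $w^{(t)}$ be the
  probability vector with $w^{(t)}_j \propto \exp(\eta \sum_{s<t} a^{(s)}_j)$.
  If $\inner{w^{(t)}}{a^{(t)}} = 0$ for all $t$, then:
  \begin{equation*}
    \max_j \sum_{t=1}^T a^{(t)}_j \le \frac{\ln N}{\eta} + \frac{\eta T
    B^2}{2}.
  \end{equation*}
\end{lemma}
\begin{proof}
  In Appendix~\ref{app:one-player}.
\end{proof}
We will take $w$ to be $\lambda$, and $a$ to be the residual. Since
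Equation~\ref{eq:orthogonal} holds for every $v$, the lemma applies on every
sample path, even when the constraints are only estimated.

\section{Proxy-Lagrangian Optimization}\label{sec:proxy}

The following statement contains Theorem 2 of CJS, together with its extension
to general distributions (their Theorem 4 and Lemma 7). It assumes neither
convexity nor continuity.
\begin{theorem}\label{thm:main}
  Let $\theta \in \Theta$ and $\lambda \in \Lambda$ be jointly distributed
  random variables for which the expectations below are finite, and put
  $\bar{\lambda} := \E[\lambda]$. Assume that:
  \begin{equation}\label{eq:external}
    \E[\Lt(\theta,\lambda)] - \inf_{\theta^* \in \Theta}
    \E[\Lt(\theta^*,\lambda)] \le \et.
  \end{equation}
  Assume also that, for every left-stochastic $(m+1) \times (m+1)$ matrix $M$:
  \begin{equation}\label{eq:swap}
    \E[\Ll(\theta,M\lambda)] - \E[\Ll(\theta,\lambda)] \le \el,
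  \end{equation}
  or merely that:
  \begin{equation}\label{eq:residual}
    \E[r_j(g(\theta),\lambda)] \le \el \qquad \text{for } j = 0,\dots,m.
  \end{equation}
  If $\bar{\lambda}_0 > 0$, let $\bar{\theta}$ be $\theta$ reweighted by
  $\lambda_0$, so that $\E[f(\bar{\theta})] = \E[\lambda_0 f(\theta)] /
  \bar{\lambda}_0$. It satisfies the optimality bound:
  \begin{equation}\label{eq:optimality}
    \E[g_0(\bar{\theta})] \le \inf_{\theta^* \in \Theta \,:\, \max_i
    \tilde{g}_i(\theta^*) \le 0} g_0(\theta^*) + \frac{\et +
    \el}{\bar{\lambda}_0}
  \end{equation}
  and the feasibility bound:
  \begin{equation}\label{eq:feasibility}
    \max_{i \in [m]} \E[g_i(\bar{\theta})] \le \frac{\el}{\bar{\lambda}_0}.
  \end{equation}
  Moreover, if some $\theta' \in \Theta$ has $\max_i \tilde{g}_i(\theta') \le
  -\gamma < 0$, and $B_{g_0} \ge \sup g_0 - \inf g_0$, then:
  \begin{equation}\label{eq:margin}
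    \bar{\lambda}_0 \ge \frac{\gamma - \et - \el}{\gamma + B_{g_0}}.
  \end{equation}
\end{theorem}
\begin{proof}
  In Appendix~\ref{app:main}.
\end{proof}
To apply the theorem to a sequence of $T$ plays, take $(\theta,\lambda) =
(\theta^{(t)},\lambda^{(t)})$ with $t$ uniform on $[T]$. Expectations become
averages over $t$, and $\bar{\theta} = \theta^{(t)}$ with probability
$\lambda_0^{(t)} / \sum_s \lambda_0^{(s)}$. With Equation~\ref{eq:swap} as the
hypothesis, this is exactly the original statement.

\begin{algorithm}[t]
\begin{algorithmic}[1]
  \STATE Set $\theta^{(1)} = 0$ and $\lambda^{(1)} = (1,\dots,1)/(m+1)$
  \FOR{$t = 1,\dots,T$}
    \STATE Draw a stochastic subgradient $d^{(t)}$ of
    $\Lt(\cdot,\lambda^{(t)})$ at $\theta^{(t)}$
    \STATE Draw an unbiased estimate $v^{(t)}$ of the true constraint values
    $g(\theta^{(t)})$
    \STATE Set $\theta^{(t+1)} = \Pi_{\Theta}(\theta^{(t)} - \eta_{\theta}
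    d^{(t)})$
    \STATE Set $\lambda^{(t+1)}_j \propto \lambda^{(t)}_j
    \exp\big(\eta_{\lambda} \, r_j(v^{(t)},\lambda^{(t)})\big)$ for $j =
    0,\dots,m$, normalized to sum to one
  \ENDFOR
  \RETURN $(\theta^{(t)},\lambda^{(t)})$ for $t \in [T]$
\end{algorithmic}
\caption{Plays the game of Definition~\ref{def:proxy} using exponential weights
on the residual. The $\theta$-update is that of CJS, and $\Pi_{\Theta}$ is the
Euclidean projection. Both draws are unbiased conditionally on earlier rounds.
In the \emph{oracle variant}, $\theta^{(t)}$ is instead any point that
minimizes $\Lt(\cdot,\lambda^{(t)})$ to within an additive $\rho$, and $v^{(t)}
= g(\theta^{(t)})$.}
\label{alg:main}
\end{algorithm}

Equation~\ref{eq:residual} is easier to achieve than Equation~\ref{eq:swap},
and Algorithm~\ref{alg:main} aims for it directly:
\begin{lemma}\label{lem:convergence}
  Suppose that $\norm{v^{(t)}}_{\infty} \le B$ for all $t$, and take
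  $\eta_{\lambda} := \sqrt{2 \ln(m+1) / (T B^2)}$.

  (a) The plays of the oracle variant satisfy Equations~\ref{eq:external}
  and~\ref{eq:residual} with:
  \begin{equation*}
    \et = \rho, \qquad \el = B \sqrt{\frac{2 \ln(m+1)}{T}}.
  \end{equation*}
  (b) Let $\Theta \ni 0$ be a compact convex subset of Euclidean space, and let
  $g_0,\tilde{g}_1,\dots,\tilde{g}_m$ be convex. Suppose that $\norm{\theta}_2
  \le D$ on $\Theta$ and $\norm{d^{(t)}}_2 \le G$ for all $t$, and take
  $\eta_{\theta} := D / (G \sqrt{2T})$. For any $\delta \in (0,1)$, with
  probability at least $1-\delta$, the plays of Algorithm~\ref{alg:main}
  satisfy Equations~\ref{eq:external} and~\ref{eq:residual} with:
  \begin{equation*}
    \et = 2 D G \sqrt{\frac{1 + 16 \ln(2/\delta)}{T}}, \qquad
    \el = 2 B \sqrt{\frac{2 \ln(2(m+1)/\delta)}{T}}.
  \end{equation*}
\end{lemma}
\begin{proof}
  In Appendix~\ref{app:two-player}.
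\end{proof}
Parts (a) and (b) have the same assumptions, and the same $\et$, as Lemmas 11
and 4 of CJS. With $L := (m+1) \ln(m+1)$, their values of $\el$ are
respectively:
\begin{equation}\label{eq:old-rates}
  2 B \sqrt{\frac{L}{T}} \qquad \text{and} \qquad
  2 B \sqrt{\frac{2 L (1 + 16 \ln(2/\delta))}{T}}.
\end{equation}
Those of Lemma~\ref{lem:convergence} are smaller for every $m$ and $\delta$.

\subsection{Shrinking}\label{sec:shrinking}

The distribution of $\bar{\theta}$ has up to $T$ atoms. CJS reduce this number
by passing to a vertex of a linear program. That step was already simple, and
we include it for completeness, in the form of Carath\'eodory's classical
elimination argument:
\begin{lemma}\label{lem:shrinking}
  Any finitely supported distribution on $\Theta$ can be replaced with a
  distribution on at most $m+1$ of its atoms, without changing the expectation
  of $g$ or increasing that of $g_0$.
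\end{lemma}
\begin{proof}
  In Appendix~\ref{app:sparsity}.
\end{proof}
CJS also show, in their Lemmas 2 and 5, that there are exact equilibria of this
size. They first obtain a pair of probability measures from Glicksberg's
theorem, and then sparsify. Working with the vector $g(\theta)$ from the start
keeps the fixed point argument in finite dimensions:
\begin{lemma}\label{lem:nash}
  Let $\Theta$ be a nonempty compact Hausdorff space on which $g_0$, the $g_i$
  and the $\tilde{g}_i$ are continuous. Then the proxy-Lagrangian game has a
  Nash equilibrium in which $\lambda$ is deterministic and $\theta$ takes at
  most $m+1$ values. The same holds for the zero-sum game with payoff
  $g_0(\theta) + \sum_{i=1}^m \lambda_i g_i(\theta)$, over any nonempty compact
  convex $\Lambda \subseteq \R_+^m$.
\end{lemma}
\begin{proof}
  In Appendix~\ref{app:sparsity}.
\end{proof}

\section{Overall Procedure}\label{sec:overall}

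To solve Equation~\ref{eq:problem}, run Algorithm~\ref{alg:main}, weight the
$t$th iterate by $\lambda_0^{(t)}$, and shrink the result using
Lemma~\ref{lem:shrinking}.
\begin{corollary}\label{cor:overall}
  Let $\gamma$ and $B_{g_0}$ be as in Theorem~\ref{thm:main}, and put $\kappa
  := 2 (1 + B_{g_0}/\gamma)$. In either setting of Lemma~\ref{lem:convergence},
  take $T$ large enough that $\et + \el \le \gamma/2$. The procedure returns a
  random $\hat{\theta}$, taking at most $m+1$ values, for which:
  \begin{equation*}
    \E[g_0(\hat{\theta})] \le \inf_{\theta^* \in \Theta \,:\, \max_i
    \tilde{g}_i(\theta^*) \le 0} g_0(\theta^*) + \kappa (\et + \el), \qquad
    \max_{i \in [m]} \E[g_i(\hat{\theta})] \le \kappa \el.
  \end{equation*}
  In setting (b), this holds with probability at least $1-\delta$ over the run
  of the algorithm.
\end{corollary}
\begin{proof}
  Combine Lemma~\ref{lem:convergence}, Theorem~\ref{thm:main} and
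  Lemma~\ref{lem:shrinking}, noting that $1/\bar{\lambda}_0 \le \kappa$ by
  Equation~\ref{eq:margin}.
\end{proof}

\textbf{Scope:} As in CJS, the comparator must satisfy the proxy constraints,
and a non-convex objective or proxy requires the oracle. We do not claim that
Algorithm~\ref{alg:main} has small swap regret, and we have not compared the
two multiplier updates experimentally.

\begin{thebibliography}{99}

\bibitem[Azuma(1967)]{Azuma}
K.~Azuma. Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19, 1967.

\bibitem[Bai et~al.(2022)]{Bai}
Y.~Bai, C.~Jin, S.~Mei, Z.~Song, and T.~Yu. Efficient Phi-regret minimization
in extensive-form games via online mirror descent. arXiv:2205.15294, 2022.

\bibitem[Blackwell(1956)]{Blackwell}
D.~Blackwell. An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6, 1956.

\bibitem[Brown and von Neumann(1950)]{Brown}
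G.~W. Brown and J.~von Neumann. Solutions of games by differential equations.
In \emph{Contributions to the Theory of Games I}, 1950.

\bibitem[Cesa-Bianchi and Lugosi(2003)]{CBL}
N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line prediction
and game theory. \emph{Machine Learning}, 51, 2003.

\bibitem[Cotter et~al.(2018)]{TwoDataset}
A.~Cotter, M.~Gupta, H.~Jiang, N.~Srebro, K.~Sridharan, S.~Wang, B.~Woodworth,
and S.~You. Training well-generalizing classifiers for fairness metrics and
other data-dependent constraints. arXiv:1807.00028, 2018.

\bibitem[Cotter et~al.(2019)]{JMLR}
A.~Cotter, H.~Jiang, M.~Gupta, S.~Wang, T.~Narayan, S.~You, and K.~Sridharan.
Optimization with non-differentiable constraints with applications to fairness,
recall, churn, and other goals. \emph{JMLR}, 20(172):1--59, 2019.
arXiv:1809.04198.

\bibitem[Cotter, Jiang and Sridharan(2019)]{CJS}
A.~Cotter, H.~Jiang, and K.~Sridharan. Two-player games for efficient
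non-convex constrained optimization. In \emph{ALT}, PMLR 98:300--332, 2019.
arXiv:1804.06500.

\bibitem[Dantzig(1951)]{Dantzig}
G.~B. Dantzig. A proof of the equivalence of the programming problem and the
game problem. In \emph{Activity Analysis of Production and Allocation}, 1951.

\bibitem[Farina et~al.(2021)]{Farina}
G.~Farina, A.~Celli, and T.~Sandholm. Efficient decentralized learning dynamics
for extensive-form coarse correlated equilibrium: No expensive computation of
stationary distributions required. arXiv:2109.08138, 2021.

\bibitem[Freund and Schapire(1997)]{FS}
Y.~Freund and R.~E. Schapire. A decision-theoretic generalization of on-line
learning and an application to boosting. \emph{Journal of Computer and System
Sciences}, 55, 1997.

\bibitem[Gordon et~al.(2008)]{Gordon}
G.~J. Gordon, A.~Greenwald, and C.~Marks. No-regret learning in convex games.
In \emph{ICML}, 2008.

\bibitem[Grigoriadis and Khachiyan(1995)]{GK}
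M.~D. Grigoriadis and L.~G. Khachiyan. A sublinear-time randomized
approximation algorithm for matrix games. \emph{Operations Research Letters},
18, 1995.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem[Kakutani(1941)]{Kakutani}
S.~Kakutani. A generalization of Brouwer's fixed point theorem. \emph{Duke
Mathematical Journal}, 8, 1941.

\bibitem[Narasimhan et~al.(2019)]{NCG}
H.~Narasimhan, A.~Cotter, and M.~Gupta. Optimizing generalized rate metrics
through game equilibrium. arXiv:1909.02939, 2019.

\bibitem[Nemirovski et~al.(2009)]{NJLS}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic
approximation approach to stochastic programming. \emph{SIAM Journal on
Optimization}, 19, 2009.

\bibitem[Stoltz and Lugosi(2007)]{SL}
G.~Stoltz and G.~Lugosi. Learning correlated equilibria in games with compact
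sets of strategies. \emph{Games and Economic Behavior}, 59, 2007.

\bibitem[Yu et~al.(2017)]{Yu}
H.~Yu, M.~J. Neely, and X.~Wei. Online convex optimization with stochastic
constraints. arXiv:1708.03741, 2017.

\bibitem[Zinkevich(2003)]{Zinkevich}
M.~Zinkevich. Online convex programming and generalized infinitesimal gradient
ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\appendix

\section{Proof of the Optimality and Feasibility Guarantees}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  Moving all of the mass of $\lambda$ to coordinate $0$ changes $\Ll$ by $r_0$.
  Moving the mass on coordinate $0$ to coordinate $i$, and leaving the rest
  alone, changes it by $r_i$. Each of these moves is a left-stochastic matrix,
  so Equation~\ref{eq:swap} implies Equation~\ref{eq:residual}.

  \textbf{Feasibility:} For $j \ge 1$, Equation~\ref{eq:residual} reads
  $\E[\lambda_0 g_j(\theta)] \le \el$. Divide by $\bar{\lambda}_0$.

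  \textbf{Optimality and margin:} Let $\gamma \ge 0$, and let $\theta^*$
  satisfy $\max_i \tilde{g}_i(\theta^*) \le -\gamma$. Take expectations in
  Equation~\ref{eq:objective}, and apply Equation~\ref{eq:external} and the
  case $j=0$ of Equation~\ref{eq:residual}:
  \begin{equation*}
    \E[\lambda_0 g_0(\theta)] \le \E[\Lt(\theta^*,\lambda)] + \et + \el \le
    \bar{\lambda}_0 g_0(\theta^*) - (1 - \bar{\lambda}_0) \gamma + \et + \el.
  \end{equation*}
  With $\gamma = 0$, dividing by $\bar{\lambda}_0$ and taking the infimum over
  $\theta^*$ gives Equation~\ref{eq:optimality}. With $\theta^* = \theta'$, the
  left side is at least $\bar{\lambda}_0 (g_0(\theta') - B_{g_0})$. Hence
  $\bar{\lambda}_0 (\gamma + B_{g_0}) \ge \gamma - \et - \el$, which is
  Equation~\ref{eq:margin}.
\end{proof}

\section{Proofs of Sparsity}\label{app:sparsity}

\begin{proof}[Proof of Lemma~\ref{lem:shrinking}]
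  Let the atoms $\theta_k$ have weights $p_k > 0$. If there are more than $m+1$
  of them, then the vectors $(1,g(\theta_k)) \in \R^{m+1}$ are linearly
  dependent, so some $c \ne 0$ has $\sum_k c_k = 0$ and $\sum_k c_k g(\theta_k)
  = 0$. Choose its sign so that $\sum_k c_k g_0(\theta_k) \le 0$. Since $c$ has
  a negative entry, we can move $p$ in the direction $c$ until a weight first
  reaches zero. Discard that atom and repeat.
\end{proof}

The next proof, which is not used elsewhere, relies on two classical theorems.
Carath\'eodory's states that a point in the convex hull of $S \subseteq \R^m$
is a convex combination of $m+1$ points of $S$. That of \citet{Kakutani} states
that a set-valued map from a nonempty compact convex subset of $\R^n$ to itself
has a fixed point if its graph is closed and its values are nonempty and
convex.

\begin{proof}[Proof of Lemma~\ref{lem:nash}]
  In either game, let $V(\lambda)$ be the convex hull of the vectors
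  $g(\theta)$, as $\theta$ ranges over the nonempty set of best responses to
  $\lambda$. Consider the tuples $(\lambda,\theta_0,\dots,\theta_m,p) \in
  \Lambda \times \Theta^{m+1} \times \Delta^{m+1}$ in which every $\theta_k$ is
  a best response to $\lambda$. By continuity they form a closed, hence
  compact, set. By Carath\'eodory's theorem, the graph of $V$ is the image of
  this set under the continuous map to $(\lambda, \sum_k p_k g(\theta_k))$, so
  it too is compact.

  Let $C$ be a closed ball containing $g(\Theta)$. Kakutani's theorem gives a
  fixed point $(\lambda,v) \in \Lambda \times C$ of:
  \begin{equation*}
    (\lambda,v) \mapsto \Big( \argmax_{\mu \in \Lambda} \sum_{i=1}^m \mu_i v_i
    \Big) \times V(\lambda).
  \end{equation*}
  Since $v \in V(\lambda)$, some mixture of $m+1$ best responses to $\lambda$
  has $\E[g(\theta)] = v$. Against this mixture, playing $\mu$ earns
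  $\sum_{i=1}^m \mu_i v_i$ plus a constant, so $\lambda$ is a best response to
  it.
\end{proof}

\section{Proofs of Convergence Rates}\label{app:convergence}

We quote two standard inequalities~\citep{Hoeffding,Azuma}. \emph{Hoeffding's
lemma} states that a mean-zero random variable $Y$ with values in an interval
of length $2c$ has $\E[e^{\eta Y}] \le e^{\eta^2 c^2/2}$. For the
\emph{Hoeffding--Azuma inequality}, write $\E_t$ for the expectation given the
rounds before $t$, and let $X_t \in [-c,c]$ be determined by the end of round
$t$. Then, with probability at least $1-\delta'$:
\begin{equation}\label{eq:azuma}
  \sum_{t=1}^T \big( \E_t[X_t] - X_t \big) \le c \sqrt{2 T \ln(1/\delta')}.
\end{equation}
Throughout, $\ell := \ln(2/\delta) \ge \ln 2$.

\subsection{One-Player Convergence Rates}\label{app:one-player}

\begin{proof}[Proof of Lemma~\ref{lem:weights}]
  Let $Z_t := \sum_j \exp(\eta \sum_{s \le t} a^{(s)}_j)$, so that $Z_0 = N$.
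  The entries of $a^{(t)}$ have mean zero under $w^{(t)}$, so Hoeffding's lemma
  gives $Z_t / Z_{t-1} = \sum_j w^{(t)}_j \exp(\eta a^{(t)}_j) \le e^{\eta^2
  B^2/2}$. Every term of $Z_T$ is therefore at most $N e^{T \eta^2 B^2/2}$.
  Take logarithms.
\end{proof}

\subsection{Two-Player Convergence Rates}\label{app:two-player}

\begin{proof}[Proof of Lemma~\ref{lem:convergence}]
  \textbf{The $\lambda$-player:} The vector $a^{(t)} :=
  r(v^{(t)},\lambda^{(t)})$ has entries in $[-B,B]$, and is orthogonal to
  $\lambda^{(t)}$ by Equation~\ref{eq:orthogonal}. Lemma~\ref{lem:weights}
  applies with $w^{(t)} = \lambda^{(t)}$, and gives:
  \begin{equation*}
    \max_j \sum_{t=1}^T a^{(t)}_j \le B \sqrt{2 T \ln(m+1)}.
  \end{equation*}
  This proves (a), since the oracle's regret is at most $\rho$ in each round.
  For (b), the residual is linear in $v$, so $\E_t[a^{(t)}] =
  r(g(\theta^{(t)}),\lambda^{(t)})$. Apply Equation~\ref{eq:azuma} to each
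  coordinate, with $c = B$ and $\delta' = \delta/(2(m+1))$, and add the bound
  above. This gives the stated $\el$ with probability at least $1 - \delta/2$.

  \textbf{The $\theta$-player:} What remains is the standard analysis of
  stochastic gradient descent~\citep{Zinkevich,NJLS}. Suppose that $x^{(1)} =
  0$ and $x^{(t+1)} = \Pi_{\Theta}(x^{(t)} - \eta_{\theta} y^{(t)})$, where
  $\norm{y^{(t)}}_2 \le G$. Projection does not increase the distance to any
  $\theta^* \in \Theta$, so expanding $\norm{x^{(t)} - \eta_{\theta} y^{(t)} -
  \theta^*}_2^2$ and telescoping yields:
  \begin{equation}\label{eq:descent}
    \sum_{t=1}^T \inner{y^{(t)}}{x^{(t)} - \theta^*} \le
    \frac{D^2}{2\eta_{\theta}} + \frac{\eta_{\theta} T G^2}{2} \le \frac{4}{3}
    D G \sqrt{T}.
  \end{equation}
  The choice $y^{(t)} = d^{(t)}$ generates the sequence $\theta^{(t)}$. Let
  $\xi^{(t)} := \E_t[d^{(t)}] - d^{(t)}$, and let $u^{(t)}$ be the sequence
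  generated by $y^{(t)} = \xi^{(t)}/2$. (This auxiliary sequence makes the
  bound hold for all $\theta^*$ simultaneously.) Since $\E_t[d^{(t)}]$ is a
  subgradient:
  \begin{equation*}
    \Lt(\theta^{(t)},\lambda^{(t)}) - \Lt(\theta^*,\lambda^{(t)}) \le
    \inner{d^{(t)}}{\theta^{(t)} - \theta^*} + \inner{\xi^{(t)}}{u^{(t)} -
    \theta^*} + \inner{\xi^{(t)}}{\theta^{(t)} - u^{(t)}}.
  \end{equation*}
  Summed over $t$, the first two terms contribute at most $4 D G \sqrt{T}$, by
  Equation~\ref{eq:descent}. The third does not involve $\theta^*$. By
  Equation~\ref{eq:azuma} with $X_t = \inner{d^{(t)}}{\theta^{(t)} - u^{(t)}}$
  and $c = 2DG$, it contributes at most $D G \sqrt{8 T \ell}$ with probability
  at least $1 - \delta/2$. Finally, $(4 + \sqrt{8\ell})^2 \le 32 + 16\ell \le
  4(1 + 16\ell)$, which gives the stated $\et$.
\end{proof}

\subsection{Convergence Rates for the Original Update}\label{app:original}

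Lemma~\ref{lem:weights} also yields the swap regret bounds of
Equation~\ref{eq:old-rates} for the multiplier update in Algorithms 2 and 4 of
CJS. Nothing above depends on this. That update receives conditionally unbiased
estimates $h^{(t)} \in [-B,B]^{m+1}$ of $(0,g(\theta^{(t)}))$, and plays a
$\lambda^{(t)} \in \Lambda$ with $M^{(t)} \lambda^{(t)} = \lambda^{(t)}$. Here
$M^{(t)}$ is the left-stochastic matrix whose $i$th column is given by:
\begin{equation*}
  M^{(t)}_{j,i} \propto \exp\Big( \eta \sum_{s<t} \lambda^{(s)}_i h^{(s)}_j
  \Big), \qquad \eta = \sqrt{L / (T B^2)}.
\end{equation*}
For each of the $N = e^L$ maps $\phi$ from $\{0,\dots,m\}$ to itself, put
$a^{(t)}_{\phi} := \sum_i \lambda^{(t)}_i (h^{(t)}_{\phi(i)} - h^{(t)}_i)$. For
fixed $t$, these numbers lie in a subinterval of $[-2B,2B]$ of length $2B$. The
weights of Lemma~\ref{lem:weights} factor as $w^{(t)}_{\phi} = \prod_i
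M^{(t)}_{\phi(i),i}$ (such factorizations are well known; see
e.g.~\citealp{Bai}). Therefore:
\begin{equation*}
  \inner{w^{(t)}}{a^{(t)}} = \inner{h^{(t)}}{M^{(t)} \lambda^{(t)} -
  \lambda^{(t)}} = 0, \qquad \text{and so} \qquad
  \max_{\phi} \sum_{t=1}^T a^{(t)}_{\phi} \le \frac{3}{2} B \sqrt{T L}.
\end{equation*}
Every left-stochastic matrix is a convex combination of the matrices of such
maps, so for exact $h^{(t)}$ this gives the first bound in
Equation~\ref{eq:old-rates}. For stochastic $h^{(t)}$, applying
Equation~\ref{eq:azuma} to each $\phi$, with $c = 2B$ and $\delta' =
\delta/(2N)$, adds $B \sqrt{8 T (L + \ell)}$. The second bound follows, because
$L \ge 1$ and $\ell \ge 1/2$ imply:
\begin{equation*}
  \Big( \tfrac{3}{2} \sqrt{L} + \sqrt{8 (L + \ell)} \Big)^2 \le 21 L + 16 \ell
  \le 8 L (1 + 16 \ell).
\end{equation*}
The analysis of the $\theta$-player in Appendix~\ref{app:two-player} applies
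unchanged, so this recovers Lemmas 4 and 11 of CJS as stated.

\end{document}
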